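# A RANDOMIZED POLYNOMIAL METHOD FOR STATIONARY POINTS OF BLACK-BOX PIECEWISE CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a locally Lipschitz function of $n$ variables which is the minimum of $m$ unknown convex functions and has a bounded initial level set. Only values and Clarke subgradients of the function itself are available, so the active piece is never revealed.

We give a randomized algorithm which finds a Goldstein approximate stationary point. Its expected number of evaluations and real arithmetic operations is polynomial in $n$, in $m$, and in the *logarithms* of the inverse tolerances, of the Lipschitz constant, and of the diameter of the level set. For rational piecewise affine functions with bounded level sets, an exact Clarke stationary point is found at an expected cost polynomial in $n$, in $m$, and in the bit length of the coefficients.

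In contrast, finding a local minimizer can require exponentially many evaluations already for two convex pieces.

**Key words.** nonsmooth optimization, piecewise convex functions, cutting planes, oracle complexity, random walks

**AMS subject classifications.** 90C26, 90C60, 65K05

## 1. Introduction.

The cutting plane idea [13] leads to very strong guarantees in convex minimization. With suitable trial points, a function known only through its values and subgradients is minimized at a cost polynomial in the dimension and in the number of required digits. If the function is polyhedral with rational data, an exact solution is obtained at polynomial cost [11].

Fuduli, Gaudioso, and Giallombardo [9] extended cutting planes to nonconvex functions. Their algorithm uses the signs of the linearization errors to separate the points that behave convexly with respect to the stability center from those that do not. For weakly semismooth functions with a compact level set it stops at a point $z$ such that

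$$\operatorname{dist}\big(0,\partial^G_\epsilon f(z)\big)\le\delta, \tag{1.1}$$

where $\partial^G_\epsilon f$ is the Goldstein $\epsilon$-subdifferential.

The cost of reaching (1.1) has since been studied extensively. The bounds of [5, 15, 23] are polynomial in $1/\epsilon$ and $1/\delta$, hence exponential in the number of digits. The same is true of the cutting plane method of [12] for smooth nonconvex functions. Some structure is needed to do better: a power of $1/\delta$ is unavoidable even for smooth functions on a square [3], and deterministic methods for general Lipschitz functions need a number of evaluations exponential in the dimension [7, 16].

The distinction made in [9] suggests looking at functions which do behave convexly, but only piece by piece:

$$f=\min\{f_1,\dots,f_m\},\qquad f_j:\mathbb R^n\to\mathbb R\cup\{+\infty\}\ \text{ closed, proper, and convex}. \tag{1.2}$$

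If the pieces could be evaluated separately, one would solve $m$ convex problems. When only $f$ can be evaluated, the cuts come without labels, and a cut which is valid for one piece may remove the minimizers of all the others.

In this paper we show that both polynomial guarantees survive, with stationarity in place of optimality. Suppose that $f$ is locally Lipschitz, that an initial level set has diameter at most $R$, and that $L$ is a Lipschitz constant near that set. Given $m$, $L$, and $R$, our randomized algorithm always stops at a point satisfying (1.1). Its expected number of evaluations is

$$O(m^4n^9\Lambda^4),$$

where $\Lambda$ is logarithmic in $n$, $m$, $L$, $R$, and the inverse tolerances (Theorem 4.3). At an extra cost polynomial in $n$, $m$, $\Lambda$, and $1/\alpha$, the output is also, with probability at least $1-\alpha$, an approximate *global* minimizer of every piece active there. For rational polyhedral pieces and bounded level sets we obtain a point with $0\in\partial f(\bar x)$ exactly (Theorem 5.1).

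To our knowledge, no black-box bound polynomial in $n$, $m$, and the number of digits was known for (1.2), even for piecewise affine functions. The closest result of this type is that of Lee and Valiant [17] for star-convex functions, which cannot have several separated basins. Unknown smooth pieces are treated in [20, 24], but there $f$ is convex or weakly convex, which excludes concave kinks. The finite method of [8] for nonconvex piecewise affine functions uses an explicit representation. Random walks have been applied to convex minimization in [2]. They are applied to mixtures of well-behaved distributions in [14], where samples from the target and uniform Poincaré inequalities for the components are assumed. Neither is available here.

Our method never tries to recover the labels. It keeps a bundle of points of the current level set and runs a random walk by small homotheties centered at these points. The walk need not mix. We prove that its end point nevertheless tends either to enlarge an inner approximation of some piece or to have a much lower value. Cutting planes are used when this search fails, and they yield either (1.1) or a further descent step.

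Several ingredients are borrowed. The moves of the walk are a discrete form of the stretch move of Goodman and Weare [10]. The entropy argument for walks that do not mix is that of locally stationary distributions [21], and the comparison along paths is classical [6]. Adding end points of short walks to the set of generators goes back to Babai [1], and simplices of large volume are used for rounding in [19]. Cutting planes in the space of directions appear in [5], the bisection line search in [15], and the final Diophantine rounding in [11].

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the maximum norm, and $B(x,r)$ for a closed Euclidean ball. The Clarke subdifferential [4] is $\partial f(x)$, and $\partial^G_\epsilon f(x)$ is the convex hull of the sets $\partial f(x')$ with $x'\in B(x,\epsilon)$. Throughout,

$$\nu\triangleq n+1,\qquad s\triangleq\frac1{4\nu^2}.$$

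## 2. The model.

Let $f:\mathbb R^n\to\mathbb R$ be locally Lipschitz and of the form (1.2). An *evaluation* at $x$ returns $f(x)$ and an arbitrary element of $\partial f(x)$. Computations use real arithmetic and uniform random draws. The piece $j$ is *active* at $x$ if $f_j(x)=f(x)$.

The class contains the difference of any finite convex function and a maximum of $m$ affine functions. Since the pieces may take the value $+\infty$, it also contains every locally Lipschitz function which is convex on each of $m$ closed convex sets covering $\mathbb R^n$. In particular it contains all continuous piecewise affine functions with $m$ convex regions. Pieces may be repeated, so an upper bound on their number is sufficient.

LEMMA 2.1. *Every $g\in\partial f(x)$ is a convex combination of vectors each of which is a subgradient at $x$, in the sense of convex analysis, of a piece active at $x$.*

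*Proof.* Let $f$ be differentiable at $x_k$ and let $j$ be active there. For any $x'$ and $t\in(0,1)$, convexity of $f_j$ and the inequality $f_j\ge f$ give

$$f_j(x')-f(x_k)\ge\frac{f(x_k+t(x'-x_k))-f(x_k)}t .$$

Hence $f_j(x')\ge f(x_k)+\nabla f(x_k)^T(x'-x_k)$. If $x_k\to x$ and $\nabla f(x_k)\to g$, we may assume that $j$ does not depend on $k$. Then $j$ is active at $x$ by lower semicontinuity, and $g$ is a subgradient of $f_j$ at $x$. The set $\partial f(x)$ is the convex hull of such limits. □

Thus a negative linearization error between two points of differentiability proves that they have no active piece in common. The converse fails. For

$$f(x)=\min\big\{\max\{-x,\,3x-4\},\ |x-1|+1\big\}$$

the linearizations at $0$ and $3$ are $-x$ and $x$. Both errors are nonnegative and the cutting plane model is minimized at $0$, although $f'(0)=-1$. Discarding distant cuts repairs the model, but then only short steps are guaranteed.

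We therefore describe the level sets from the inside. For $a\in\mathbb R^n$ define the homothety

$$H_a(x)\triangleq x+s(a-x),$$

whose Jacobian is $\kappa\triangleq(1-s)^n\in[\frac12,1]$.

Let $U$ be a compact set which lies in a ball of radius $R$ and contains a cube $C$ of side $\rho$. Let $Y$, the *bundle*, be a list of $r\ge1$ points. One step of the walk from $x\in U$ is as follows. We draw $a$ uniformly from $Y$. We propose $H_a(x)$ with probability $\kappa/4$, $H_a^{-1}(x)$ with probability $1/4$, and $x$ otherwise. We move to the proposed point if it belongs to $U$, and stay at $x$ if it does not.

A *walk of horizon $T$* starts at a uniform point of $C$ and makes a number of steps drawn uniformly from $\{0,\dots,T-1\}$. The following quantity measures how far a density $w$ is from being invariant under $H_a$:

$$D_a(w)\triangleq\int_{U\cap H_a^{-1}(U)}\Big(\sqrt{w(H_ax)}-\sqrt{w(x)}\Big)^2dx .$$

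LEMMA 2.2. *The end point of a walk of horizon $T$ has a density $w$ on $U$ such that*

(i) $w\le\rho^{-n}$;

(ii) $\sum_{a\in Y}D_a(w)\le16\,r\,n\ln(2R/\rho)/T$.

*Proof.* Let $w_t$ be the density after $t$ steps. A change of variables gives $w_{t+1}=Pw_t$, where for $x\in U$

$$P\psi(x)=\psi(x)+\frac1{4r}\sum_{a\in Y}\Big[\kappa\,\mathbf 1_U(H_ax)\big(\psi(H_ax)-\psi(x)\big)+\mathbf 1_U(H_a^{-1}x)\big(\psi(H_a^{-1}x)-\psi(x)\big)\Big].$$

The operator $P$ preserves integrals over $U$, and $P\psi(x)$ is a convex combination of values of $\psi$. Since $w=\frac1T\sum_{t<T}w_t$, this proves (i).

Set $\mathcal E_t=\int_Uw_t\ln w_t$. Then

$$\mathcal E_t-\mathcal E_{t+1}=\int_U\big[P(w_t\ln w_t)-(Pw_t)\ln(Pw_t)\big].$$

If nonnegative numbers $b_i$ have mean $\bar b$ with respect to weights $p_i$, then

$$\sum_ip_ib_i\ln b_i-\bar b\ln\bar b=\sum_ip_i\Big(b_i\ln\frac{b_i}{\bar b}-b_i+\bar b\Big)\ge\sum_ip_i\Big(\sqrt{b_i}-\sqrt{\bar b}\Big)^2,$$

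by $\ln t\le t-1$ applied to $t=(\bar b/b_i)^{1/2}$. In $Pw_t(x)$ the weight of $w_t(x)$ is at least $1/2$, and that of $w_t(H_ax)$ is at least $1/(8r)$ whenever $H_ax\in U$. We pair each of the latter terms with a share $1/(8r)$ of the former and use $\alpha^2+\beta^2\ge\frac12(\alpha-\beta)^2$. This gives

$$\mathcal E_t-\mathcal E_{t+1}\ge\frac1{16r}\sum_{a\in Y}D_a(w_t).$$

Now $\mathcal E_0=-n\ln\rho$, while $\mathcal E_T\ge-\ln\operatorname{vol}U\ge-n\ln(2R)$ by Jensen's inequality. Finally, $D_a$ is convex in $w$, because $(\alpha,\beta)\mapsto(\sqrt\alpha-\sqrt\beta)^2$ is convex. Averaging over $t$ yields (ii). □

No convexity has been used so far. The next lemma is the key geometric fact. Within a convex subset of $U$, approximate invariance under the homotheties centered at the vertices of a simplex carries over to a contraction toward a point which may lie well *outside* the simplex.

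LEMMA 2.3. *Let $K\subseteq U$ be closed and convex, and let $a_0,\dots,a_n\in K$. Let $q=\sum_i\pi_ia_i$ belong to $K$, where $\sum_i\pi_i=1$ and $\|\pi\|_\infty\le12\nu$. Set $\theta=1/(2\nu)$. There exist $\sigma_0,\dots,\sigma_n\in[0,2s]$ such that the map*

$$G(x)=\frac{x+\theta q+\sum_i\sigma_ia_i}{Z},\qquad Z=1+\theta+\sum_i\sigma_i\le\frac32, \tag{2.1}$$

*has the following property. For every probability measure $\mu$ on $U$ with density $w$, and every measurable $X\subseteq K$,*

$$\mu(X)\le6\,\mu(G(X))+3400\,\nu^5\sum_{i=0}^nD_{a_i}(w). \tag{2.2}$$

*Proof.* We write $G$ as a product of maps $H_{a_i}^{\pm1}$ in such a way that every partial product sends $K$ into $K$. Consider the maps

$$G_\beta(x)=\frac{x+\sum_i\beta_ia_i}{Z_\beta},\qquad Z_\beta=1+\sum_i\beta_i .$$

Composing $G_\beta$ on the left with $H_{a_i}$ increases $\beta_i$ by $sZ_\beta/(1-s)$. Composing with $H_{a_i}^{-1}$ decreases $\beta_i$ by $sZ_\beta$. The other components do not change. As long as $1\le Z_\beta\le3/2$, each change has size between $s$ and $2s$.

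Start from $\beta=0$, let a parameter $\tau$ increase continuously from $0$ to $\theta$, and put $\sigma_i=\beta_i-\tau\pi_i$. Apply $H_{a_i}$ whenever $\pi_i>0$ and $\sigma_i=0$. Apply $H_{a_i}^{-1}$ whenever $\pi_i<0$ and $\sigma_i=2s$. Simultaneous events are handled one at a time. By induction on the events, at all times

$$0\le\sigma_i\le2s,\qquad 1\le Z_\beta=1+\tau+\sum_i\sigma_i\le1+\frac1\nu\le\frac32 .$$

Each $\beta_i$ moves monotonically by steps of size at least $s$, so the index $i$ is used at most $\theta|\pi_i|/s+1\le25\nu^2$ times. Moreover, $G_\beta(x)$ is always a convex combination of $x,q,a_0,\dots,a_n$, with weights proportional to $1,\tau,\sigma_0,\dots,\sigma_n$. Hence $G_\beta(K)\subseteq K$. The last map has the form (2.1).

Let $u=\sqrt w$. Two consecutive maps are, in one order or the other, $G_\beta$ and $H_{a_i}\circ G_\beta$. Both send $K$ into $U$, and $Z_\beta^n\le2.72$. A change of variables therefore gives

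$$\int_K\big(u(H_{a_i}G_\beta x)-u(G_\beta x)\big)^2dx\le2.72\,D_{a_i}(w).$$

By the triangle and Cauchy–Schwarz inequalities,

$$\int_K(u\circ G-u)^2\le2.72\Big(25\nu^2\sum_i\sqrt{D_{a_i}(w)}\Big)^2\le1700\,\nu^5\sum_iD_{a_i}(w).$$

We also have $\int_X(u\circ G)^2=Z^n\mu(G(X))\le2.72\,\mu(G(X))$. Integrating $u^2\le2(u\circ G)^2+2(u\circ G-u)^2$ over $X$ proves (2.2). □

## 3. The algorithm.

As in [9], we call "main iteration" the work done at a fixed stability center $y$. It ends either with a new center or with termination.

The input consists of a starting point $x_0$ and of the following data:

- the number of pieces $m$, a Lipschitz bound $L$, and a diameter bound $R$;
- the stationarity tolerance $\delta\in(0,L]$, the radius $\epsilon\in(0,R]$, and the value tolerance $\zeta>0$;
- the confidence parameter $p\in(0,\frac12]$.

From these we compute the minimal decrease $\eta$, the side $\rho$ of the starting cube, and three auxiliary quantities:

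$$\eta=\min\Big\{\frac{\epsilon\delta}{16},\frac\zeta{6\nu}\Big\},\qquad\rho=\frac\eta{L\sqrt n},$$

$$\omega=\frac{p\,(\rho/R)^n}{4m\nu\,8^\nu},\qquad W=\log_2\frac1\omega,\qquad Q=1+W+\nu\ln W .$$

The number of walks, their horizon, and the number of cuts are

$$N=\Big\lceil\frac{18mQ}p\Big\rceil,\qquad T=\Big\lceil\frac{2^{18}m\nu^5Nn\ln(2R/\rho)}p\Big\rceil,\qquad J=\Big\lceil2\nu^2\ln\frac{4L}\delta\Big\rceil .$$

The algorithm sets $y:=x_0$ and repeats the main iteration until a STOP occurs.

ALGORITHM 3.1 (main iteration).

0. Set $c:=f(y)+\eta$ and $U:=\{x\mid f(x)\le c\}$. Let $C$ be the cube of side $\rho$ centered at $y$, and let the bundle $Y$ consist of $y$ alone.

1. For $r=1,\dots,N$, run a walk of horizon $T$ with the current bundle, and append its end point $x_r$ to $Y$.

2. If $\min_{1\le r\le N}f(x_r)\le f(y)-\eta$, take a point attaining this minimum as the new center and EXIT.

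3. Draw $z$ uniformly from $x_1,\dots,x_N$. Set $E:=B(0,1)$.

4. Repeat the following $J$ times. Let $d$ be the center of the ellipsoid $E$.

   (a) If $\|d\|>1$, set $h:=d$.

   (b) Otherwise, if $f(z+\epsilon d)\le f(z)-\epsilon\delta/8$, take $z+\epsilon d$ as the new center and EXIT.

   (c) Otherwise, find by the line search below $t\in(0,1)$ and $g\in\partial f(z+t\epsilon d)$ such that $g^Td\ge-\delta/4$. If $g=0$, go to 5. Else set $h:=g$.

   Replace $E$ by the ellipsoid of least volume containing $\{d'\in E\mid h^T(d'-d)\le0\}$.

5. STOP and return $z$.

The line search is a bisection on the function

$$\chi(t)=f(z+t\epsilon d)+t\epsilon\delta/4,$$

starting from $[0,1]$. It evaluates $f$ at the point corresponding to the midpoint of the current interval. If the subgradient obtained satisfies $g^Td\ge-\delta/4$, the search ends. If not, it keeps a half on which the increment of $\chi$ is largest.

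The set $U$ is never constructed, since membership in it costs one evaluation. The bundle contains points of different pieces, and all of them are treated alike. A center which is unsuitable for the current position of the walk only wastes a proposal. The simplices of Lemma 2.3 occur in the analysis alone.

The two exits have different roles. The exit at step 2 is meant to remove a fixed fraction of the distance between the current level and the minimum value of some piece. This alone could stall just above that value. Step 4 gives a small but guaranteed decrease, which takes the level past it.

## 4. Convergence.

We assume in this section that the input bounds are valid:

(A1) $f$ is locally Lipschitz and has the form (1.2);

(A2) the set $\mathcal F_0=\{x\mid f(x)\le f(x_0)+\zeta\}$ has diameter at most $R$, and $f$ is $L$-Lipschitz on $B(x_0,3R)$.

Each exit decreases $f(y)$ by at least $\eta$. At step 4(b) this follows from $f(z)\le f(y)+\eta$ and $\epsilon\delta/8\ge2\eta$. Consequently, in every main iteration,

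$$C\subseteq U\subseteq\mathcal F_0\subseteq B(y,R),$$

and Lemma 2.2 applies. We first examine the deterministic part.

LEMMA 4.1. *The following hold:*

(i) *each line search ends after at most $(m+1)(1+\log_2(16L/\delta))$ evaluations;*

(ii) *if step 5 is reached, then $z$ satisfies* (1.1).

*Proof.* (i) The mean slope of $\chi$ on the current interval is initially greater than $\epsilon\delta/8$. It never decreases, and it never exceeds $2\epsilon L$. Call an unsuccessful bisection of $[t_-,t_+]$ at $t$ *monotone* if $\chi(t_-)\le\chi(t)\le\chi(t_+)$. Any other unsuccessful bisection at least doubles the mean slope, so there are at most $\log_2(16L/\delta)$ of those.

Consider a run of consecutive monotone bisections. The intervals $[\chi(t_-),\chi(t_+)]$ are nested, so any two midpoints $t<t'$ of the run satisfy $\chi(t)\le\chi(t')$. Since the search did not end at $t'$, Lemma 2.1 gives a piece $j=j(t')$, active at $z+t'\epsilon d$, with a subgradient $g'$ there such that $g'^Td<-\delta/4$. Then

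$$f_j(z+t\epsilon d)+t\epsilon\delta/4\ \ge\ \chi(t')+\epsilon(t-t')(g'^Td+\delta/4)\ >\ \chi(t')\ \ge\ \chi(t).$$

Thus $j(t')$ is not active at $z+t\epsilon d$, and so $j(t')\ne j(t)$. A run has therefore length at most $m$, and (i) follows.

(ii) The subgradients found at step 4(c) belong to $\partial^G_\epsilon f(z)$ and have norm at most $L$. Suppose that (1.1) fails. Then none of them is zero, and there is a unit vector $v$ with $g^Tv<-\delta$ for all of them. Every point $d'$ of $B(v/2,\delta/(4L))$ satisfies $\|d'\|\le1$ and $g^Td'<-\delta/4$. Hence this ball survives all $J$ cuts.

A central cut multiplies the volume of the ellipsoid by at most $\exp(-1/(2\nu))$; see [11, Chap. 3]. We obtain $\exp(-J/(2\nu))\ge(\delta/(4L))^n$, contrary to the choice of $J$. □

We turn to step 1. Fix a main iteration and define

$$K_j\triangleq\{x\mid f_j(x)\le c\},\qquad\gamma_j\triangleq c-\inf f_j .$$

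The sets $K_j$ are compact and convex, and their union is $U$. We call the piece $j$ *live* if $\gamma_j>6\nu\eta$. We call it *exhausted* if it is not live and $K_j\ne\emptyset$.

If there are live pieces, let $\gamma$ be the smallest of their gaps $\gamma_j$, and let

$$\mathcal L\triangleq\Big\{x\ \Big|\ f(x)\le c-\frac\gamma{3\nu}\Big\}.$$

Otherwise let $\mathcal L=\emptyset$. If some $x_r$ lies in $\mathcal L$, the exit at step 2 takes place, because $\gamma/(3\nu)>2\eta$.

For the analysis we regard $z$ as drawn even when that exit occurs. The main iteration is *bad* if none of $x_1,\dots,x_N$ lies in $\mathcal L$ and $z\in K_j$ for some live $j$.

LEMMA 4.2. *Conditionally on all previous main iterations, a main iteration is bad with probability at most $p$.*

*Proof.* We first attach a potential to each live piece $j$. For $x\in U$ let $\hat x=(1,(x-y)/R)\in\mathbb R^\nu$, so that $\|\hat x\|\le\sqrt2$. Consider the vectors $\hat a$ with $a\in Y\cap K_j$, together with the $\nu$ coordinate vectors multiplied by $\omega$, which we call artificial. Let $A_j$ be a square matrix with columns chosen from these vectors which maximizes $V_j=|\det A_j|$. As the bundle grows, $V_j$ does not decrease, and

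$$\omega^\nu\le V_j\le2^{\nu/2}.$$

Define

$$\lambda_j=\max\big\{2,\ 4(\omega/V_j)^{1/\nu}\big\},\qquad X_j=\{x\in K_j\mid\|A_j^{-1}\hat x\|_\infty\le\lambda_j\},\qquad S_j=K_j\setminus X_j .$$

We say that $j$ *gains* when a walk ends in the current set $S_j$. By Cramer's rule, a gain multiplies $V_j$ by more than $\lambda_j$. We say that $j$ is *thin* as long as $V_j\le2^\nu\omega$.

Each piece gains at most $Q$ times. Indeed, the quantity $\ell=\log_2(4^\nu\omega/V_j)$ is initially at most $\nu W$. While $j$ is thin we have $\ell\ge\nu$ and $\lambda_j=2^{\ell/\nu}$, so a gain replaces $\ell$ by less than $(1-1/\nu)\ell$. This can happen at most $1+\nu\ln W$ times. Afterwards each gain doubles $V_j$, which can happen at most $W$ times.

Now fix the bundle before one of the walks, and let $\mu$ be the law of the end point of that walk. We claim that, for every live $j$,

$$\mu(K_j)\le7\mu(S_j)+6\mu(\mathcal L)+\frac p{4m}. \tag{4.1}$$

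Suppose first that $j$ is thin. The cone $\{t\hat x\mid x\in X_j,\ 0\le t\le1\}$ has volume $\operatorname{vol}(X_j)/(\nu R^n)$. It is contained in $A_j[-\lambda_j,\lambda_j]^\nu$, whose volume is $(2\lambda_j)^\nu V_j=8^\nu\omega$. By Lemma 2.2(i),

$$\mu(X_j)\le\nu8^\nu\omega(R/\rho)^n=\frac p{4m},$$

and (4.1) follows.

Suppose next that $j$ is not thin. A matrix with an artificial column has determinant at most $2^{n/2}\omega$ in absolute value. Hence the columns of $A_j$ are $\hat a_0,\dots,\hat a_n$ for distinct bundle points $a_i\in K_j$. The vector $\xi(x)=A_j^{-1}\hat x$ consists of the barycentric coordinates of $x$ with respect to these points, and $\lambda_j=2$. Let $x_j^*\in K_j$ minimize $f_j$. We apply Lemma 2.3 with $K=K_j$, choosing $q$ as follows.

If $\|\xi(x_j^*)\|_\infty\le12\nu$, take $q=x_j^*$. By (2.1) and the convexity of $f_j$, every $x\in K_j$ satisfies

$$f(G(x))\le f_j(G(x))\le c-\frac{\theta\gamma_j}Z\le c-\frac\gamma{3\nu}.$$

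Thus $G(X_j)\subseteq\mathcal L$.

If $\|\xi(x_j^*)\|_\infty>12\nu$, take for $q$ a point of the segment $[a_0,x_j^*]$ with $\|\xi(q)\|_\infty=12\nu$. For $x\in X_j$ we have $G(x)\in K_j$ and

$$\|\xi(G(x))\|_\infty=\frac{\|\xi(x)+\theta\xi(q)+\sigma\|_\infty}Z\ge\frac{6-2-2s}{3/2}>2 .$$

Thus $G(X_j)\subseteq S_j$.

In both cases (2.2), Lemma 2.2(ii), and the choice of $T$ give

$$\mu(X_j)\le6\mu(S_j)+6\mu(\mathcal L)+3400\,\nu^5\,\frac{16Nn\ln(2R/\rho)}T\le6\mu(S_j)+6\mu(\mathcal L)+\frac p{4m}.$$

This proves (4.1).

Finally, let $\mu_r$ be the conditional law of $x_r$ given the earlier points, and let $S_{j,r}$ be the set $S_j$ before the $r$th walk. Let $I_r$ be the indicator of the event that none of $x_1,\dots,x_{r-1}$ lies in $\mathcal L$. Then

$$\sum_r\mathbb E\,\mu_r(S_{j,r})\le Q,\qquad\sum_r\mathbb E\,[I_r\,\mu_r(\mathcal L)]\le1 .$$

The first sum is the expected number of gains of $j$, and the second is the probability that some $x_r$ lies in $\mathcal L$. Since $z$ is drawn uniformly, (4.1) bounds the probability of a bad iteration by

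$$\frac1N\sum_{r=1}^N\ \sum_{j\text{ live}}\mathbb E\,[I_r\,\mu_r(K_j)]\le\frac{7mQ+6m}N+\frac p4\le p .\qquad\square$$

To state the main result, set

$$\Lambda\triangleq\ln\frac{\nu mLR}{\eta p},\qquad M\triangleq m\Big(6\nu+2+6\nu\ln\frac{LR}\eta\Big).$$

THEOREM 4.3. *Under* (A1) *and* (A2) *the algorithm always terminates, and its output $z$ has the following properties:*

(i) $\operatorname{dist}(0,\partial^G_\epsilon f(z))\le\delta$ *and* $f(z)\le f(x_0)+\zeta$;

(ii) *with probability at least $1-2pM$, every piece $j$ active at $z$ satisfies*

$$f(z)=f_j(z)\le\min f_j+\zeta. \tag{4.2}$$

*The expected number of main iterations is at most $2M$. The expected number of evaluations is*

$$O\big(m^4n^9\Lambda^4p^{-3}\big),$$

*with an absolute constant, and the expected number of arithmetic operations is at most $O(n)$ times this bound.*

*Proof.* Each main iteration is finite by Lemma 4.1(i). Each exit decreases the level $c$ by at least $\eta$, and $f$ is bounded below. Hence the algorithm terminates. Statement (i) follows from Lemma 4.1(ii) and from $z\in\mathcal F_0$.

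We count the main iterations which are not bad. In such an iteration either some $x_r$ lies in $\mathcal L$, or every piece $j$ with $z\in K_j$ is exhausted.

In the first case the new level is at most

$$c-\frac\gamma{3\nu}+\eta\le c-\frac\gamma{6\nu}.$$

So the gap of some live piece falls to at most $1-1/(6\nu)$ times its value. Gaps never increase and are initially at most $LR+\eta\le2LR$, while the gap of a live piece exceeds $6\nu\eta$. Each piece can therefore play this role at most $1+6\nu\ln(LR/\eta)$ times.

In the second case there is at least one exhausted piece, because $z\in U$. An exhausted piece satisfies $0\le\gamma_j\le6\nu\eta$, and every exit decreases $\gamma_j$ by at least $\eta$. Each piece is thus exhausted in at most $6\nu+1$ iterations.

Altogether at most $M$ iterations are not bad. Let $I$ be the total number of main iterations. Lemma 4.2 gives $(1-p)\,\mathbb EI\le M$, so $\mathbb EI\le2M$. It also shows that the expected number of bad iterations is at most $p\,\mathbb EI\le2pM$.

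With probability at least $1-2pM$, then, the last iteration is not bad. In that iteration no $x_r$ lies in $\mathcal L$, since there was no exit. Hence every piece active at $z$ is exhausted, and

$$f_j(z)\le c\le\min f_j+6\nu\eta\le\min f_j+\zeta .$$

This proves (ii).

Finally, $W$ and $Q$ are $O(n\Lambda)$. It follows that $N=O(mn\Lambda/p)$ and $T=O(m^2n^7\Lambda^2/p^2)$. Step 1 uses $O(NT)$ evaluations, with $O(n)$ operations for each. Step 4 uses $O(mn^2\Lambda^2)$ evaluations and $J$ ellipsoid updates, which is of lower order. Multiplying by $2M=O(mn\Lambda)$ completes the proof. □

*Remark.* For (1.1) alone one takes $p=1/2$. Since $M$ does not depend on $p$, the choice $p=\alpha/(2M)$ gives (4.2) with probability at least $1-\alpha$, at a cost which is also polynomial in $1/\alpha$.

Property (4.2) does not follow from stationarity. For $\zeta<1$ it excludes, for example, the Clarke stationary point $0$ of $\min\{|x-1|,|x+1|\}$. For $m=1$ it is global $\zeta$-optimality. If only (4.2) is wanted, step 4 can be omitted. The same proof applies, and the method then uses no subgradients.

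## 5. Exact termination, extensions, and limits.

Because the tolerances enter only through their logarithms, they may be taken exponentially small. For piecewise affine functions this permits rounding to an exact solution. The number of inequalities describing each piece plays no role.

THEOREM 5.1. *Let $f:\mathbb R^n\to\mathbb R$ be continuous, with bounded level sets, and of the form* (1.2). *Suppose that the epigraph of each $f_j$ is defined by linear inequalities with integer coefficients of absolute value at most $2^b$. Given only $n$, $m$, $b$, a number $\alpha\in(0,1)$, and evaluations of $f$, a randomized algorithm returns a rational point $\bar x$ such that*

$$0\in\partial f(\bar x).$$

*With probability at least $1-\alpha$ there is also a piece $j$ with $f(\bar x)=f_j(\bar x)=\min f_j$. The expected number of evaluations and arithmetic operations is polynomial in $n$, $m$, $b$, and $1/\alpha$.*

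*Proof.* On its polyhedral domain, each $f_j$ is a maximum of affine functions. Let $\mathcal A$ be the set of all these affine functions. Consider the hyperplanes defining the domains and those on which two distinct members of $\mathcal A$ agree. We call *cells* the closures of the full-dimensional regions of this arrangement. On each cell $f$ coincides with a member of $\mathcal A$, and $\partial f(x)$ is the convex hull of the slopes on the cells containing $x$.

The standard size estimates for rational linear systems [22, Chaps. 3 and 10] provide an integer $\Gamma=2^{\mathrm{poly}(n,b)}$, depending only on $n$ and $b$, with the following properties.

- The function $f$ is $\Gamma$-Lipschitz, and $\{f\le f(0)+1\}$ has diameter at most $\Gamma$.
- The convex hull of any set of slopes either contains $0$ or has distance greater than $1/\Gamma$ from it. By Carathéodory's theorem only sets of at most $n+1$ slopes need be considered.
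- The cells, the sets $\operatorname{argmin}f_j$, and the sets $\{\ell\ge\min f_j\}$ with $\ell\in\mathcal A$ are defined by inequalities with integer coefficients bounded by $\Gamma$.
- If $f_j(x)\le\min f_j+\zeta$, then $x$ violates the inequalities of $\operatorname{argmin}f_j$ by at most $\Gamma\zeta$. These inequalities are obtained by substituting $\min f_j$ in those of the epigraph and clearing the denominator.

Put $\tau=1/(3n\Gamma)$ and $\bar k=2^{n^2}\tau^{-n}$. Run the algorithm with

$$x_0=0,\qquad L=R=\Gamma,\qquad\delta=\frac1\Gamma,\qquad\epsilon=\zeta=\frac1{6n\Gamma\bar k},\qquad p=\frac\alpha{2M}.$$

Truncate its output $z$ to a rational point $z'$ of polynomial bit length with $\|z'-z\|\le\epsilon$. The simultaneous Diophantine approximation algorithm [18, Prop. 1.39] finds, in polynomial time, an integer $k$ and an integer vector $v$ such that

$$1\le k\le2^{n(n+1)/4}\tau^{-n}\le\bar k,\qquad\|kz'-v\|_\infty\le\tau .$$

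We return $\bar x=v/k$.

Let $a^Tx\le a'$ be an inequality with integer coefficients bounded by $\Gamma$ which $z$ violates by at most $n\Gamma\epsilon$. Then

$$a^Tv-ka'\le2n\Gamma\epsilon k+n\Gamma\tau\le\frac23 .$$

The left-hand side is an integer, so $\bar x$ satisfies the inequality.

It follows that $\bar x$ belongs to every cell meeting $B(z,\epsilon)$. Hence $\partial^G_\epsilon f(z)\subseteq\partial f(\bar x)$. By Theorem 4.3(i) the latter set has distance at most $1/\Gamma$ from the origin, and so it contains the origin.

Suppose now that (4.2) holds for a piece $j$. The same rounding argument gives $\bar x\in\operatorname{argmin}f_j$. Let $\ell\in\mathcal A$ represent $f$ on a cell containing $z$. From $\ell(z)=f_j(z)\ge\min f_j$ we obtain $f(\bar x)=\ell(\bar x)\ge\min f_j$. Since $f\le f_j$, equality holds. □

If the piece $j$ is the only one active at $\bar x$, then $\bar x$ is a local minimizer of $f$.

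Pieces which are only weakly convex, such as functions with a Lipschitz gradient, can be treated by proximity control. The dependence on the radius $\epsilon$ remains logarithmic.

COROLLARY 5.2. *Let $f=\min_{j\le m}f_j$ be $L$-Lipschitz on $\mathbb R^n$, where each $f_j+\frac\beta2\|\cdot\|^2$ is closed, proper, and convex for some $\beta>0$. Let $f(x_0)-\inf f\le\Delta$ and $\epsilon\le\delta/(4\beta)$. Given these bounds, a point satisfying* (1.1) *can be found with an expected number of evaluations*

$$O\Big(\Big(1+\frac{\beta\Delta}{\delta^2}\Big)\,m^4n^9\ln^4\Big(2+\frac{nm\,(L^2+\delta^2+\beta\Delta)}{\beta\epsilon\delta}\Big)\Big).$$

*Proof.* Set $\zeta=\delta^2/(64\beta)$. For a point $x'$ with $f(x')\le f(x_0)$, let $F=f+\frac\beta2\|\cdot-x'\|^2$. With starting point $x'$, this function satisfies (A1) and (A2) for $R=2\sqrt{2(\Delta+\zeta)/\beta}$ and the Lipschitz bound $L+3\beta R$. We apply Theorem 4.3 to $F$ with tolerance $\delta/2$ and $p=1/2$. The output satisfies

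$$\operatorname{dist}\big(0,\partial^G_\epsilon f(z)\big)\le\frac\delta2+\beta\big(\|z-x'\|+\epsilon\big),\qquad f(z)+\frac\beta2\|z-x'\|^2\le f(x')+\zeta .$$

If $\|z-x'\|\le\delta/(4\beta)$, then (1.1) holds. Otherwise $f(z)\le f(x')-\zeta$, and we repeat with $x':=z$. Starting from $x'=x_0$, there are at most $1+\Delta/\zeta$ runs. □

In general, stationarity cannot be replaced by local optimality in Theorem 4.3. For $n\ge2$, $\Theta>2$, and a unit vector $v$, consider

$$f^v(x)=\min\big\{\|x\|,\ \ \Theta\|x-(v^Tx)v\|+|v^Tx-1|-1\big\}.$$

This function has two convex pieces and Lipschitz constant at most $\Theta+1$, and $\{f^v\le1\}\subseteq B(0,4)$.

PROPOSITION 5.3. *The only local minimizer of $f^v$ is $v$, where $f^v(v)=-1$. For every randomized algorithm making at most $k$ evaluations, there are a vector $v$ and a choice of subgradients for which the output has negative value with probability at most $(k+1)(2/\Theta)^{n-1}$.*

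*Proof.* A local minimizer of $f^v$ minimizes an active piece, so it is $0$ or $v$. The origin is excluded because $f^v(tv)=-t$ for $t\in[0,1]$.

Outside the cone $\mathcal C_v=\{x\mid\|x-(v^Tx)v\|\le2\|x\|/\Theta\}$, the function $f^v$ coincides locally with the norm. In particular $0\in\partial f^v(0)$, and we let this be the subgradient returned at the origin. For fixed $x\ne0$ and uniformly distributed $v$, the probability that $x\in\mathcal C_v$ is

$$\int_0^{2/\Theta}\frac{t^{n-2}\,dt}{\sqrt{1-t^2}}\ \Big/\ \int_0^1\frac{t^{n-2}\,dt}{\sqrt{1-t^2}}\ \le\ (2/\Theta)^{n-1}.$$

Run the algorithm on the norm. Its trial points and its output are then independent of $v$. Unless one of these points lies in $\mathcal C_v\setminus\{0\}$, the run on $f^v$ is identical and its output has nonnegative value. The bound thus holds on average over $v$, and hence for some $v$. □

We close with the limitations of these results. The algorithm stores only $O(mn\Lambda/p)$ points, but the exponents and constants in Theorem 4.3 are large. We have not optimized them, and we make no claim of practical efficiency. The number $m$ can be exponential for functions with a short description, such as sums of many nonconvex terms. Finally, the proof of Lemma 4.2 relies on randomization, and we do not know whether a deterministic method can achieve a polynomial bound on both evaluations and arithmetic operations.
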